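# The value of randomization in residual-at-risk estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear estimation from data that depend affinely on $q$ random parameters of known mean and covariance. The residual-at-risk criterion selects an estimate whose residual rarely exceeds a given level, whatever the distribution of these parameters. We ask how much is gained by drawing the estimate at random, independently of the noise. This is also the worst-case gain from being told the noise distribution. For the $\ell_2$ norm, randomization divides the optimal risk by at most $3.152$, and a factor of $2$ can occur. For the $\ell_1$ norm, the largest possible factor is $(1+o(1))\,q/\ln q$ as $q\to\infty$. At a fixed risk $\epsilon<1/4$, on the other hand, the optimal residual level is divided by at most $2+16\epsilon/(1-4\epsilon)^2$ in every norm, and the constant $2$ is sharp for the $\ell_\infty$ norm.

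*Keywords:* Uncertain least-squares; Value at risk; Randomized decisions; Chebyshev inequalities; Gaussian quadratic forms

## 1. Introduction

Suppose that a parameter $\theta\in\mathbb R^n$ must be chosen to make a residual $\|A(\delta)\theta-b(\delta)\|$ small. The data are affine in a random vector $\delta\in\mathbb R^q$, of which only the mean and covariance are known. Calafiore, Topcu and El Ghaoui [1] proposed two criteria for this situation. One is the worst-case expected residual. The other is the *residual at risk*, the smallest level that the residual reaches with worst-case probability at most $\epsilon$. They minimized the latter by semidefinite programming, exactly in the $\ell_2$ norm and conservatively in the $\ell_1$ norm.

Both criteria are minimized in [1] over deterministic $\theta$. For the expected residual this costs nothing, since an integrable random estimate can be replaced by its mean. A tail probability is not convex in $\theta$, however, and the distribution that is worst for one estimate may be harmless for another. We therefore ask how much a random estimate can improve on the best deterministic one. By minimax duality, this also measures how much of the residual at risk is due to ignorance of the distribution, and how much to the noise itself.

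Worst-case tail probabilities under moment information have been studied extensively for deterministic decisions, see [5,13] and the survey [9]. Delage, Kuhn and Wiesemann [2] showed that random decisions can reduce risk under ambiguity and studied when they do. Delage and Saif [3] bounded and computed the gain in mixed-integer problems. The closest quantitative result that we know is due to Huber [8], who halved the scalar Chebyshev bound by adding uniform noise; see also [10]. In our terms, this is a gain of $2$ in a one-dimensional location problem. We know of no earlier bound on the gain that is uniform over the data of the estimation problem, and of no earlier example where the gain is unbounded.

We show that the two norms of [1] behave very differently.

- In the $\ell_2$ norm, randomization divides the risk by at most $1/\mathrm{Prob}\{|G|\ge1\}<3.152$, where $G$ is standard normal (Theorem 1). The proof extends an inequality of Székely and Bakirov [11] to noncentral quadratic forms.
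- In the $\ell_1$ norm, the largest factor is asymptotic to $q/\ln q$, and no norm allows more (Theorem 2). In particular, there are $\ell_1$ problems in which every deterministic estimate has worst-case risk $1$, while a random one has risk $(1+o(1))\ln q/q$.
- In every norm, a deterministic estimate matches the risk $\epsilon<1/4$ of a random one once the level is multiplied by $2+O(\epsilon)$. The constant $2$ cannot be lowered for the $\ell_\infty$ norm (Theorem 3).

Section 2 states the problems and the tools. Section 3 treats the gain in risk and Section 4 the gain in level. Section 5 contains two examples that supply lower bounds, and Section 6 concludes. Two technical lemmas are proved in the appendices.

*Notation.* We write $z=[\delta^\top\ 1]^\top$, and $P\sim(0,I)$ if the distribution $P$ of $\delta$ has zero mean and unit covariance. The *moment matrix* of a measure $\nu$ on $\mathbb R^q$ is $\int zz^\top d\nu$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the norm in which residuals are measured. The letters $G$ and $g$ denote a standard normal scalar and vector, and $p_0\doteq\mathrm{Prob}\{|G|\ge1\}=0.3173\ldots$ Terms $o(1)$ tend to zero as $q\to\infty$ and depend only on $q$.

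## 2. Problem setup and preliminaries

As in [1], we normalize $\delta$ to zero mean and unit covariance and write
$$A(\delta)\theta-b(\delta)=L(\theta)z,\qquad L(\theta)=[L^{(\delta)}(\theta)\ \ L^{(1)}(\theta)]\in\mathbb R^{m,q+1}.$$
Here $L$ is an arbitrary affine function of $\theta$. A constraint such as $\sum_i\theta_i=1$ is therefore allowed, since one coordinate can be eliminated. For a level $\gamma>0$, the *safe set*
$$S_\theta\doteq\{\delta:\|L(\theta)z\|<\gamma\}$$
is open and convex. A *random estimate* is a probability distribution $\Pi$ on $\mathbb R^n$, and its risk is
$$R(\Pi,\gamma)\doteq\sup_{P\sim(0,I)}\int P(S_\theta^c)\,d\Pi(\theta).$$
Thus the noise distribution may depend on $\Pi$, but not on the value drawn. We write $R(\theta,\gamma)$ when $\Pi$ is a point mass.

**Problem 1** (*Deterministic estimation*). Determine
$$\epsilon_d(\gamma)\doteq\inf_\theta R(\theta,\gamma),\qquad \gamma_d(\epsilon)\doteq\inf\{\gamma>0:R(\theta,\gamma)\le\epsilon\text{ for some }\theta\}.$$

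**Problem 2** (*Randomized estimation*). Determine the quantities $\epsilon_r(\gamma)$ and $\gamma_r(\epsilon)$ obtained by replacing $\theta$ with $\Pi$ in these definitions.

The level $\gamma_d(\epsilon)$ is the optimal residual at risk of [1]. Clearly $\epsilon_r\le\epsilon_d$ and $\gamma_r\le\gamma_d$.

We use Fan's minimax theorem [6] in the following form. If $f(x,y)$ is concave and upper semicontinuous in $x$ on a compact convex set, and convex in $y$ on a convex set, then $\max_x\inf_yf=\inf_y\max_xf$.

Let $\mathcal M$ be the set of nonnegative measures on $\mathbb R^q$ whose moment matrix is $\preceq I$.

**Lemma 1.** *The supremum defining $R$ is unchanged if $P$ ranges over $\mathcal M$. Moreover,*
$$\epsilon_r(\gamma)=\max_{\nu\in\mathcal M}\inf_\theta\nu(S_\theta^c)=\sup_{P\sim(0,I)}\inf_\theta P(S_\theta^c).\tag{1}$$

**Proof.** Let $\nu\in\mathcal M$ and $0<\eta<1$. The matrix $I-(1-\eta)\int zz^\top d\nu$ is positive definite, so it is the moment matrix of a positive multiple of a Gaussian distribution. Adding that measure to $(1-\eta)\nu$ gives $P\sim(0,I)$ with $P\ge(1-\eta)\nu$. This proves the first assertion and the second equality in (1).

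The set $\mathcal M$ is convex, tight and weakly closed, hence weakly compact. Since $S_\theta^c$ is closed, $\nu(S_\theta^c)$ is upper semicontinuous in $\nu$. Fan's theorem, applied with finitely supported $\Pi$, bounds $\epsilon_r$ above by the middle term of (1). The reverse inequality is immediate. □

**Remark 1.** The last term in (1) is the worst-case risk of a user who is told $P$ before choosing $\theta$. Every statement below about $\epsilon_r$ therefore also describes the value of knowing the distribution. ◁

The next lemma is the standard duality for moment problems, see [1, Lemma 1]. The infimum there is attained in our case, because $\varphi\ge0$ forces $M\succeq0$.

**Lemma 2.** *Let $\varphi:\mathbb R^q\to[0,1]$ be measurable, with $\sup_{P\sim(0,I)}\int\varphi\,dP\le\epsilon$. Then there is $M\succeq0$ such that $\mathrm{Tr}\,M\le\epsilon$ and $\varphi(\delta)\le z^\top Mz$ for all $\delta$.*

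Finally, we need a bound for Gaussian quadratic forms. The case $c=0$ is due to Székely and Bakirov [11]. We have not found the general case in the literature and prove it in Appendix A.

**Lemma 3.** *For every vector $c$ and matrix $B$, the variable $Q=|c+Bg|^2$ satisfies $\mathrm{Prob}\{Q\ge\mathrm EQ\}\ge p_0$.*

## 3. The gain in risk

### 3.1. The $\ell_2$-norm case

**Theorem 1** (*$\ell_2$ residuals*). *For the $\ell_2$ norm, all data and all $\gamma>0$,*
$$\epsilon_r(\gamma)\ge p_0\,\epsilon_d(\gamma).\tag{2}$$
*If $m=1$, the constant $p_0$ can be replaced by $1/2$, and this is then best possible. For every $m$ and $0<\epsilon<p_0$,*
$$\gamma_d(\epsilon)\le p_0^{-1/2}\gamma_r(\epsilon)\le1.776\,\gamma_r(\epsilon).\tag{3}$$

**Proof.** Suppose that $R(\theta,\gamma)>\epsilon>0$ for all $\theta$, and let
$$\mathcal Z_\epsilon\doteq\{Z:\ 0\preceq\epsilon Z\preceq I,\ Z_{q+1,q+1}=1\}.$$
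For each $\theta$ there is $P\sim(0,I)$ with $P(S_\theta^c)>\epsilon$. The moment matrix $Z$ of $P$ conditioned on $S_\theta^c$ lies in $\mathcal Z_\epsilon$ and satisfies $\mathrm{Tr}\,L(\theta)ZL(\theta)^\top\ge\gamma^2$. This trace is convex in $\theta$ and linear in $Z$. Fan's theorem therefore yields a single $Z\in\mathcal Z_\epsilon$ such that
$$\mathrm{Tr}\,L(\theta)ZL(\theta)^\top\ge\gamma^2\quad\text{for all }\theta.\tag{4}$$

Let $\mathcal N(\mu,\Sigma)$ be the Gaussian distribution with moment matrix $Z$. Then $\nu=\epsilon\,\mathcal N(\mu,\Sigma)$ belongs to $\mathcal M$. By (4) and Lemma 3, $\nu(S_\theta^c)\ge p_0\epsilon$ for every $\theta$. Letting $\epsilon\uparrow\epsilon_d(\gamma)$ in Lemma 1 proves (2).

Now let $m=1$. Let $L_*$ minimize the left side of (4) over the rows $L(\theta)$, and let $d\in\mathbb R^q$ consist of the first $q$ entries of $L_*$. Put $v=\Sigma d/\sqrt{d^\top\Sigma d}$, with $v=0$ if $\Sigma d=0$. The uniform distribution on $\mu\pm v$ has a moment matrix $Z'$ with $Z'\preceq Z$ and $Z'L_*^\top=ZL_*^\top$. The normal equations give $(L(\theta)-L_*)Z'L_*^\top=0$, whence
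$$L(\theta)Z'L(\theta)^\top\ge L_*Z'L_*^\top\ge\gamma^2.$$
So every $S_\theta$ misses at least one of the points $\mu\pm v$. Placing mass $\epsilon/2$ on each proves the bound with constant $1/2$. Section 5.1 shows that equality can occur.

For (3), take $0<\gamma<\gamma_d(\epsilon)$, so that (4) holds for some $Z\in\mathcal Z_\epsilon$. Let $1/p_0<k\le1/\epsilon$. A convex combination $Y$ of $\epsilon Z$ and $I$ has last diagonal entry $k\epsilon$. Then $Y/(k\epsilon)\in\mathcal Z_{k\epsilon}$ and $Y/(k\epsilon)\succeq Z/k$. Repeating the Gaussian argument with this matrix gives $\epsilon_r(\gamma/\sqrt k)\ge p_0k\epsilon>\epsilon$. Hence $\gamma_r(\epsilon)\ge\gamma/\sqrt k$, and (3) follows in the limit. □

**Remark 2.** The proof exhibits an approximately least favorable distribution. It is a mixture of two Gaussians, one of which is added in Lemma 1. Against it, no estimate has a risk much below $p_0$ times that of the semidefinite estimate of [1, Theorem 2]. ◁

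### 3.2. The $\ell_1$-norm case

No bound like (2) holds in the $\ell_1$ norm. The reason is that an $\ell_1$ problem can offer a choice among many polytopes as safe sets, with nothing to be gained by averaging the choices. A cube is vulnerable to noise concentrated on its axes, whereas a randomly rotated cube is not. This produces a factor $q/(2\ln q)$. Tilting the faces of the cube gives a further factor of $2$, as recorded in the next lemma, which is proved in Appendix B.

Let $\beta\doteq\sqrt{(\ln q)/\pi}$, and define
$$\mathcal Y\doteq\{\beta e_q\pm e_j:\ j<q\}\cup\{-\beta e_q/q\},\qquad F(x)\doteq\max_{y\in\mathcal Y}y^\top x.$$

**Lemma 4.** *For $N=q^4$ there are orthogonal matrices $U_1,\dots,U_N$ such that, for all $\delta\in\mathbb R^q$ and $t>0$,*
$$\frac1N\,\#\{l:F(U_l\delta)\ge t\}\le(1+o(1))\,\frac{\ln q}{q}\,\frac{|\delta|^2}{t^2}.\tag{5}$$

**Theorem 2** (*$\ell_1$ residuals*). *The following hold as $q\to\infty$.*

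1. *For every norm, all data with $q$ uncertain parameters, and all $\gamma>0$,*
$$\epsilon_r(\gamma)\ge(1-o(1))\,\frac{\ln q}{q}\,\epsilon_d(\gamma).$$
2. *For every $\epsilon\in(0,1]$ there are an $\ell_1$ problem with $q$ uncertain parameters, $n<q^4$ and $m<2q^5$, and a level $\gamma$, such that*
$$\epsilon_d(\gamma)\ge\epsilon,\qquad\epsilon_r(\gamma)\le(1+o(1))\,\frac{\ln q}{q}\,\epsilon.$$

**Proof** (*Part 1*). Fix $0<\epsilon<\epsilon_d(\gamma)$, and put
$$\eta=(\ln q)^{-1/4},\quad k=\Big\lceil\frac q{(\ln q)^2}\Big\rceil,\quad\sigma_0^2=\frac{q}{2(1-\eta)^3\epsilon\ln q},\quad\sigma_1^2=\frac k{\eta^2\epsilon}.$$
For large $q$ we have $\sigma_0,\sigma_1\ge1$, so the measure
$$\nu\doteq\frac{1-\eta}{\sigma_0^2}\,\mathcal N(0,\sigma_0^2I)+\frac\eta{\sigma_1^2}\,\mathcal N(0,\sigma_1^2I)$$
belongs to $\mathcal M$. By Lemma 1 it suffices to show that $\nu(S_\theta^c)\ge(1-o(1))\epsilon\ln q/q$ for every $\theta$.

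Let $D=S_\theta\cap(-S_\theta)$. Since $\nu$ is symmetric, $\nu(S_\theta^c)\ge\nu(D^c)/2$. If $D$ is empty, this is at least
$$\frac{1-\eta}{2\sigma_0^2}=(1-\eta)^4\,\frac{\epsilon\ln q}q,\tag{6}$$
as required. Otherwise $D=\{x:\chi(x)<1\}$ for a seminorm $\chi$.

Following Dvoretzky and Rogers [4], choose an orthonormal basis $v_1,\dots,v_q$ successively, with $v_j$ maximizing $\chi$ among unit vectors orthogonal to $v_1,\dots,v_{j-1}$. The numbers $a_j=\chi(v_j)$ are nonincreasing. Choose $y_j$ with $|y_j^\top x|\le\chi(x)$ for all $x$ and $y_j^\top v_j=a_j$. The projection of $y_j$ on the span of $v_j,\dots,v_q$ has length at most $a_j$, so $y_j^\top v_l=0$ for $l>j$.

Given the first $j-1$ coordinates of $g$ in this basis, $y_j^\top g$ is thus normal with variance $a_j^2$. A centered interval has the largest normal probability among intervals of its length. Successive conditioning gives, for $\sigma>0$ and $a_j>0$,
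$$\mathrm{Prob}\{\chi(\sigma g)<1\}\le\mathrm{Prob}\{|G|<1/(\sigma a_j)\}^{\,j}.\tag{7}$$

Split $\delta$ into its first $k$ coordinates and the rest. This shows that $(\mathrm E\chi(\delta)^2)^{1/2}\le a_1\sqrt k+a_k\sqrt q$ for every $P\sim(0,I)$. Since $D\subset S_\theta$ and $R(\theta,\gamma)>\epsilon$, Chebyshev's inequality yields
$$\sqrt\epsilon\le a_1\sqrt k+a_k\sqrt q.$$
One of two cases therefore occurs.

If $a_1\ge\eta\sqrt{\epsilon/k}=1/\sigma_1$, then (7) with $j=1$ gives $\nu(S_\theta^c)\ge p_0\eta^3\epsilon/(2k)$. This is of order $\epsilon(\ln q)^{5/4}/q$, which is more than enough.

Otherwise $a_k\ge(1-\eta)\sqrt{\epsilon/q}$, so that $1/(\sigma_0a_k)\le\sqrt{2(1-\eta)\ln q}$. For an absolute constant $C>0$,
$$k\,\mathrm{Prob}\big\{|G|\ge\sqrt{2(1-\eta)\ln q}\big\}\ge Cq^\eta(\ln q)^{-5/2}\to\infty.$$
By (7) with $j=k$, the set $D$ has probability $o(1)$ under $\mathcal N(0,\sigma_0^2I)$. Hence $\nu(S_\theta^c)$ is at least $1-o(1)$ times the quantity in (6).

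(*Part 2*). Give weight $w_y=2q(q-1)$ to $y=-\beta e_q/q$ and weight $w_y=1$ to the other elements of $\mathcal Y$. Then $\sum_yw_yy=0$. Set
$$t'=\sqrt{(q-1)/\epsilon},\qquad t=t'/(1+1/q).$$
Let $\theta\in\mathbb R^N$ satisfy $\sum_l\theta_l=1$, and take the residual vector with entries
$$r_{l,y}=w_y\,\theta_l\,(t-y^\top U_l\delta),\qquad l\le N,\ y\in\mathcal Y.$$
It has the form $L(\theta)z$, with $n=N-1$ and $m=N(2q-1)$. Its entries always sum to $\gamma_0\doteq t\sum_yw_y$, so
$$\|r\|_1=\gamma_0+2\sum_{l,y}(-r_{l,y})_+.\tag{8}$$
We choose the level $\gamma=\gamma_0+2t/(Nq)$.

Every $\theta$ has a coordinate $\theta_l\ge1/N$. At each of the $2(q-1)$ points $\delta=\pm t'U_l^\top e_j$, $j<q$, the entry with $y=\beta e_q\pm e_j$ is at most $-t/(Nq)$. By (8), none of these points is safe. The measure with mass $1/(2t'^2)$ at each of them has total mass $\epsilon$ and belongs to $\mathcal M$. Thus $\epsilon_d(\gamma)\ge\epsilon$.

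Now draw $\theta=e_l$ with $l$ uniform. By (8), $\|r\|_1\ge\gamma$ implies $F(U_l\delta)>t$. Since $\mathrm E|\delta|^2=q$, Lemma 4 bounds the risk by $(1+o(1))(\ln q)/t^2=(1+o(1))\epsilon\ln q/q$. □

**Remark 3.** In Part 2 the level $\gamma$ lies only slightly above the smallest possible residual $\gamma_0$. The theorem concerns the probability of meeting a prescribed tolerance, and it does not assert a large change in the tolerance that can be met. The next section shows that, at small risk, such a change is impossible. ◁

## 4. The gain in residual level

**Theorem 3** (*Arbitrary norms*). *For every norm, all data and $0<\epsilon<1/4$,*
$$\gamma_d(\epsilon)\le\Big(2+\frac{16\epsilon}{(1-4\epsilon)^2}\Big)\gamma_r(\epsilon).\tag{9}$$
*For the $\ell_\infty$ norm and every $\epsilon\in(0,1)$, there are problems with $\gamma_d(\epsilon)\ge(2-o(1))\gamma_r(\epsilon)>0$.*

The source of the constant is the identity $1+\int_1^\infty t^{-2}dt=2$, which bounds the mean of a variable with a Chebyshev tail. Two obstacles remain: the residual is not centered, and the tail bound available to us does not tend to zero. The next lemma deals with the first.

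**Lemma 5.** *If $x,y\ge1$, $\|c+v/x\|\le1$ and $\|c-v/y\|\le1$, then*
$$\|c+v\|\le\Phi(x,y)\doteq1+\int_1^x\frac{1+1/t}2\,dt+\int_1^y\frac{1-1/t}2\,dt.$$

**Proof.** We have $c+v=\xi(c+v/x)-(\xi-1)(c-v/y)$, with $\xi=x(y+1)/(x+y)\ge1$. Hence $\|c+v\|\le2\xi-1$. Writing $r=y/x$ and using $x\ge1$,
$$\Phi(x,y)-(2\xi-1)=\frac{x(r-1)^2}{2(r+1)}+\frac{r-1}{r+1}-\frac{\ln r}2\ge\frac{r-1-\ln r}2\ge0.\qquad\square$$

**Proof of Theorem 3.** The second assertion is proved in Section 5.2. For the first, let $R(\Pi,\gamma)\le\epsilon$, and scale $L$ so that $\gamma=1$.

*Step 1: an ellipsoid of small risk.* Apply Lemma 2 to $\varphi(\delta)=\Pi\{\theta:\|L(\theta)z\|\ge1\}$ and complete the square:
$$z^\top Mz=m_0+|\delta-\mu|_H^2,\qquad |w|_H^2\doteq w^\top Hw,\quad H\succeq0,\quad0\le m_0\le\epsilon.$$
Write $c=L(\theta)[\mu^\top\ 1]^\top$ and $B=L^{(\delta)}(\theta)$. Then
$$\Pi\{\|c+Bw\|\ge1\}\le m_0+|w|_H^2\quad\text{for all }w.\tag{10}$$
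Put $\rho=1-m_0/\epsilon$ and $\mathcal E=\{w:|w|_H^2\le\rho\}$. For every $P\sim(0,I)$ we have $\mathrm E|\delta-\mu|_H^2\le\epsilon\rho$, so $P\{\delta-\mu\notin\mathcal E\}\le\epsilon$. The set $\mathcal E$ has nonempty interior, because $\rho=0$ forces $H=0$.

Let $\Gamma$ be the constant in (9). It suffices to find, for each $\Gamma'>\Gamma$, a $\theta$ with $\|c+Bw\|\le\Gamma'$ on $\mathcal E$. These conditions define closed subsets of the affine space $\{L(\theta)\}$, and $q+1$ affinely independent points $w$ already give a compact intersection. So we need only treat finitely many points $w_j\in\mathcal E$. By Fan's theorem, it is then enough to prove
$$\inf_\theta f(\theta)\le\Gamma,\qquad f(\theta)\doteq\sum_j\lambda_j\|c+Bw_j\|,\tag{11}$$
for every probability vector $\lambda$.

*Step 2: discounting estimates with large noise gain.* Fix $\alpha\in(\sqrt{m_0},1/2)$, and define
$$X_j=\|Bw_j\|,\qquad J=\sum_j\lambda_j(\alpha X_j-1)_+,\qquad\omega=e^{-J}\,\mathbb 1\{\|c\|<1\}.$$
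Let $\zeta_j$ be independent symmetric variables, independent of $\theta$, with
$$\mathrm{Prob}\{|\zeta_j|\ge\tau\}=\min\{1,\lambda_j(\alpha/\tau-1)_+\},\qquad\tau>0.$$
Integration gives $\mathrm E\zeta_j^2\le\lambda_j\alpha^2$. So $W=\sum_j\zeta_jw_j$ satisfies $\mathrm E|W|_H^2\le\alpha^2$.

Fix $\theta$. With probability at least $1-e^{-J}$, some $j$ has $|\zeta_j|X_j\ge1$. Changing the sign of that $\zeta_j$ moves $c+BW$ by a vector of norm at least $2$, so at least one of the two signs gives $\|c+BW\|\ge1$. If $\|c\|\ge1$, at least one of $\pm W$ does so in any case. Consequently $\mathrm{Prob}\{\|c+BW\|\ge1\}\ge(1-\omega)/2$.

Averaging over $\theta$, and using (10) and $Je^{-J}\le1-e^{-J}$, we obtain
$$\mathrm E_\Pi[\omega J]\le\mathrm E_\Pi[1-\omega]\le4\alpha^2.\tag{12}$$

*Step 3: the weighted mean of $f$.* Put $T=1/\alpha$. When $\|c\|<1$, let $x_j$ and $y_j$ be the smallest numbers $\ge1$ with $\|c+Bw_j/x_j\|\le1$ and $\|c-Bw_j/y_j\|\le1$. By (10), for $t\ge1$,
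$$\Pi\{\|c\|<1,\ x_j>t\}\le\alpha^2+\rho/t^2,\tag{13}$$
and the same holds for $y_j$. Use Lemma 5 if $x_j,y_j\le T$, and the bound $\|c+Bw_j\|\le1+X_j$ otherwise. This gives
$$\|c+Bw_j\|\le\Phi\big(\min\{x_j,T\},\min\{y_j,T\}\big)+T\,\mathbb 1\{x_j>T\}+T\,\mathbb 1\{y_j>T\}+(X_j-T)_+.$$
The two integrands in $\Phi$ are nonnegative and sum to $1$, and $\sum_j\lambda_j(X_j-T)_+=J/\alpha$. Hence (12) and (13) yield
$$\mathrm E_\Pi[\omega(f-1)]\le\int_1^T\Big(\alpha^2+\frac\rho{t^2}\Big)dt+2T\Big(\alpha^2+\frac\rho{T^2}\Big)+4\alpha\le\rho+8\alpha.$$
Since $\mathrm E_\Pi\omega\ge1-4\alpha^2$, it follows that $\inf f\le1+(\rho+8\alpha)/(1-4\alpha^2)$.

Finally, let $\alpha\downarrow\sqrt{m_0}$. In the limit $\rho=1-\alpha^2/\epsilon$ and $\alpha^2\le\epsilon$, so
$$\inf f\le2+\frac{8\alpha-(1/\epsilon-4)\alpha^2}{1-4\alpha^2}\le2+\frac{16\epsilon}{(1-4\epsilon)^2}.$$
This proves (11). □

## 5. Examples

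### 5.1. Estimating a location

Take $m=n=q=1$ and the residual $\delta-\theta$. Then $\epsilon_d(\gamma)=\min\{1,\gamma^{-2}\}$. The upper bound is Chebyshev's inequality at $\theta=0$. For the lower bound, if $|\theta|<\gamma$, use the zero-mean distribution on $\theta\pm\gamma$, multiplied by $\min\{1,\gamma^{-2}\}$. If $|\theta|\ge\gamma$, use the point mass at $0$.

Following Huber [8], draw $\theta$ uniformly from $[-\gamma/2,\gamma/2]$. For fixed $\delta$,
$$\mathrm{Prob}\{|\delta-\theta|\ge\gamma\}\le\Big(\frac{|\delta|}\gamma-\frac12\Big)_+\le\frac{\delta^2}{2\gamma^2}.$$
For $\gamma\ge1$ the risk is therefore halved, which is optimal by Theorem 1. At a fixed risk, the level is divided by at least $\sqrt2$.

The example also shows that Theorem 3 needs some restriction on $\epsilon$. If $\theta$ is uniform on $[-2,2]$ and $\gamma\le1$, the risk is at most $1-3\gamma/16$, because $|\delta|\le2$ with probability at least $3/4$. Thus $\gamma_r(\epsilon)\to0$ as $\epsilon\to1$, while $\gamma_d(\epsilon)\ge1$.

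### 5.2. Sharing a load among uncertain channels

Take the residual $\max_{i\le q}|\theta_i\delta_i|$, with $\sum_i\theta_i=1$. For a fixed $\theta$, place mass $\theta_i^2/(2\gamma^2)$ at each point $\pm(\gamma/\theta_i)e_i$ with $\theta_i\ne0$, scaling down if the total exceeds $1$. This shows that $R(\theta,\gamma)\ge\min\{1,|\theta|^2/\gamma^2\}$. Since $|\theta|^2\ge1/q$, we get $\gamma_d(\epsilon)\ge1/\sqrt{q\epsilon}$.

Now let $s_q=\sum_{j\le q}j^{-1/2}$, and let $\theta$ be a uniformly random permutation of the numbers $j^{-1/2}/s_q$. For fixed $\delta$,
$$\mathrm{Prob}\{|\theta_i\delta_i|\ge\gamma\}\le\frac{\delta_i^2}{q\,s_q^2\gamma^2}.$$
A union bound gives risk at most $1/(s_q\gamma)^2$, so $\gamma_r(\epsilon)\le1/(s_q\sqrt\epsilon)$. Also $\gamma_r(\epsilon)\ge1/q$, as independent random signs $\delta_i$ show. Therefore
$$\frac{\gamma_d(\epsilon)}{\gamma_r(\epsilon)}\ge\frac{s_q}{\sqrt q}\to2,$$
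which completes the proof of Theorem 3.

## 6. Conclusions

We have measured how far the deterministic residual-at-risk estimate can be from a random one, or equivalently from one that knows the noise distribution. In the $\ell_2$ norm the loss in risk is bounded by an absolute constant. In the $\ell_1$ norm its largest value is asymptotic to $q/\ln q$. Over all norms, the largest loss in level tends to $2$ as the risk tends to zero.

We have not determined the best constant for the $\ell_2$ risk when $m>1$, which lies between $2$ and $3.152$. Nor have we determined the best level constants for the $\ell_1$ and $\ell_2$ norms. They are at least $\sqrt2$ and are bounded above by (9) and (3), respectively.

## Appendix A. Proof of Lemma 3

We write the probability as an integral along the classical steepest-descent contour, and then compare contours pointwise.

The case $B=0$ is trivial. Otherwise, the singular value decomposition gives
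$$Y\doteq Q-\mathrm EQ=\sum_{j=1}^k\frac{a_j}2\big[(g_j+\mu_j)^2-1-\mu_j^2\big],\qquad a_j>0.$$
With $h(w)=-\log(1-w)-w$, the cumulant generating function of $Y$ is
$$K(s)=\frac12\sum_j\big[h(a_js)+\mu_j^2\,a_js\,h'(a_js)\big]=\int\Big(\frac s{1-as}-s\Big)d\lambda(a).\tag{14}$$
Here $\lambda$ is the sum over $j$ of one half of Lebesgue measure on $[0,a_j]$ and an atom of mass $\mu_j^2a_j/2$ at $a_j$. The function $K$ is analytic in the upper half-plane. As $|s|\to\infty$ there,
$$K(s)=-\lambda(\mathbb R)s-\frac12\sum_j\log(1-a_js)+O(1).\tag{15}$$

*The contour.* For $s=x+iy$ with $x,y>0$,
$$\frac{\mathrm{Im}\,K(s)}y=\int\big(|1-as|^{-2}-1\big)\,d\lambda(a).\tag{16}$$
For fixed $x$, the right side has negative derivative in $y$ and is negative for large $y$. As $y\downarrow0$, its limit is positive if $x<1/\max_ja_j$, and is $+\infty$ otherwise. It thus has a unique zero $y(x)$, and these zeros form a smooth curve $\mathcal C$.

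On $\mathcal C$ the function $K$ is real, and $\mathrm{Re}\,K'=\partial_y\mathrm{Im}\,K<0$. Along the curve, therefore, $dK/dx=|K'|^2/\mathrm{Re}\,K'<0$.

Since (16) is negative at $x=0$ for each $y>0$, we have $y(x)\to0$ as $x\to0$. The vanishing of (16) then gives $x=O(|s|^2)$, so $\arg s\to\pi/2$. As $x\to\infty$, (15) shows that $y(x)$ stays bounded and $K\to-\infty$.

We may thus parametrize $\mathcal C$ by $u=-K(s)\in(0,\infty)$. The argument $\phi(u)=\arg s$ is continuous, takes values in $(0,\pi/2)$, and has limits $\pi/2$ at zero and $0$ at infinity.

The inversion formula [7] reads
$$\mathrm{Prob}\{Y\ge0\}=\frac12+\frac1\pi\,\mathrm{Im}\int_0^{i\infty}e^{K(s)}\frac{ds}s.$$
Move the path to $\mathcal C$. The small connecting arc contributes nothing in the limit, since its angle tends to zero. Neither does the large arc, since $|e^K|=O(|s|^{-k/2})$ on it by (15). Integration by parts gives
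$$\mathrm{Prob}\{Y\ge0\}=\frac12+\frac1\pi\int e^{-u}\,d\phi(u)=\frac1\pi\int_0^\infty\phi(u)e^{-u}\,du.\tag{17}$$
Let $\phi_0$ be the function $\phi$ for $Y_0=(G^2-1)/2$, whose cumulant generating function is $h/2$. For this variable (17) equals $p_0$. It remains to show that $\phi\ge\phi_0$.

*The comparison.* Fix an angle $\psi\in(0,\pi/2)$, and write complex numbers in real coordinates as $\xi e^{2i\psi}-\eta e^{i\psi}$. We have
$$\frac d{dr}h(re^{i\psi})=\frac{r\,(e^{2i\psi}-re^{i\psi})}{|1-re^{i\psi}|^2}.$$
Along the curve $r\mapsto h(re^{i\psi})$, the coordinate $\xi$ therefore increases from $0$ to $\infty$, and $d\eta/d\xi=r$. The curve is thus the graph $\eta=\Psi(\xi)$ of a strictly convex function with $\Psi(0)=0$.

The region $\{\xi>0,\ \eta\le\Psi(\xi)\}$ contains the forward tangent rays of the graph. It is also closed under addition, because $\Psi$ is superadditive. If $\arg s=\psi$, each bracket in (14) lies on such a tangent ray. Hence $2K(s)$ lies in the region.

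The real number $-2u$ has coordinates $\xi=2u$ and $\eta=4u\cos\psi$. It follows that
$$\phi(u)=\psi\quad\Longrightarrow\quad\frac{\Psi(2u)}{2u}\ge2\cos\psi,\tag{18}$$
with equality in the case of $\phi_0$. Since $\Psi(\xi)/\xi$ is strictly increasing, $\phi_0$ takes the value $\psi$ at exactly one point $u_\psi$. As this holds for every $\psi$, the continuous function $\phi_0$ is strictly decreasing.

If $\phi(u)=\psi$, then (18) gives $u\ge u_\psi$, and so $\phi_0(u)\le\psi=\phi(u)$. □

## Appendix B. Proof of Lemma 4

Let
$$V\doteq\sqrt{\frac q{2\ln q}}\;F\Big(\frac g{|g|}\Big).$$
In probability, $|g|/\sqrt q\to1$ and $\max_{j<q}|g_j|/\sqrt{2\ln q}\to1$. Hence $V$ converges in distribution to $(1+G/\sqrt{2\pi})_+$. Since $|g|$ is independent of $g/|g|$, we have $\mathrm EF(g/|g|)^4=\mathrm EF(g)^4/\mathrm E|g|^4$. This shows that $\mathrm EV^4$ is bounded in $q$.

We claim that
$$\mathrm{Prob}\{G/\sqrt{2\pi}\ge u\}\le\frac1{2(1+u)^2},\qquad u>-1.\tag{19}$$
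The two sides agree at $u=0$ and tend to $0$ at infinity. The right side minus the left has derivative $e^{-\pi u^2}-(1+u)^{-3}$, which has the sign of the concave function $3\ln(1+u)-\pi u^2$. That function is negative on $(-1,0)$, and on $(0,\infty)$ it is first positive and then negative. This proves (19).

Use the trivial bound for small $v$, convergence in distribution on compact subintervals of $(0,\infty)$, and the fourth moment for large $v$. Together with (19), these give
$$\sup_{v>0}v^2\,\mathrm{Prob}\{V\ge v\}\le\tfrac12+o(1).$$
For a Haar-distributed orthogonal matrix $U$, it follows that
$$\mathrm{Prob}\{F(U\delta)\ge1\}\le(1+o(1))\frac{\ln q}q|\delta|^2\quad\text{for all }\delta.\tag{20}$$

Now draw $N=q^4$ independent copies of $U$. For any $2N$ matrices, the pattern of events $F(U_l\delta)\ge1$ is determined by the signs of $2N(2q-1)$ affine functions of $\delta\in\mathbb R^q$. There are thus at most $(CNq)^q$ patterns, for an absolute constant $C$. By the Vapnik–Chervonenkis inequality [12], there is a sample whose empirical frequencies differ from the probabilities in (20) by
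$$O\Big(\sqrt{q\ln(Nq)/N}\Big)=o(1/q),$$
uniformly in $\delta$.

If $|\delta|<1/(\beta+1)$, none of the events occurs. For all other $\delta$, and large $q$, we have $|\delta|^2\ln q/q\ge1/q$, so the sampling error is absorbed in the factor $1+o(1)$. This proves (5) for $t=1$. The general case follows by homogeneity. □
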